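# ALMOST SURE FINITENESS OF THE ACTIVE SET AT AN OPTIMUM WHEN THE CONSTRAINTS ARE SMOOTHER THAN THEIR RIGHT-HAND SIDE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of a Borel function on a Polish space under Borel constraints $g_t(z)\le b(t)$, where $t$ ranges over a compact set $I\subseteq\mathbb R^n$. Suppose that $t\mapsto g_t(z)$ is of class $C^\alpha$ for each $z$, and let $0<\beta<\alpha$. We prove that, for almost every $b\in C^\beta(I)$ in the sense of prevalence, the problem either has no solution or has one at which only finitely many constraints are active. No convexity, continuity in $z$, or finite dimensionality is assumed. The assertion is false in general for $\beta\ge\alpha$. For Gaussian perturbations whose Cameron–Martin space contains the constraint functions and enough bump functions, the least number of active constraints at a solution has mean at most a Gaussian width. For convex problems in a Banach space with the above smoothness in $t$, we obtain KKT conditions with finitely many multipliers for almost every $b$. If the space is separable and the problem is solvable, we also obtain the basic constraint qualification at a solution.

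**Key words.** infinite system of inequalities, active constraints, basic constraint qualification, prevalence, Gaussian width, Wills functional, best approximation

**AMS subject classifications.** Primary, 90C34; Secondary, 90C46, 60G15, 41A29

## 1. Introduction

Let $I$ be a compact metric space and let $Z$ be a Borel subset of a Polish space. Let $f$ and $g_t$ ($t\in I$) be real Borel functions on $Z$ such that the function $g(z):t\mapsto g_t(z)$ belongs to $C(I)$ for each $z\in Z$. For $b\in C(I)$ we study the problem

$$
\text{minimize } f(z)\quad\text{subject to}\quad z\in Z,\quad g_t(z)\le b(t)\ \text{ for all } t\in I. \tag{$P_b$}
$$

Write

$$
I_b(z):=\{t\in I: g_t(z)=b(t)\},\qquad N(b):=\min\{|I_b(z)|: z \text{ solves } (P_b)\}. \tag{1.1}
$$

Here $|\cdot|\in\{0,1,\dots,\infty\}$ is the number of elements, a solution is a global minimizer, and $N(b):=0$ if there is no solution.

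The principal example is a convex problem on a closed convex subset $C$ of a Banach space. Optimality is then described by finitely many Lagrange multipliers, provided that the basic constraint qualification (BCQ) holds. Li, Nahak, and Singer [12] studied the BCQ for infinite systems in Euclidean spaces, and Li and Ng [10] did so in Banach spaces. For a compact index set, [10, Corollary 3.7] derives it from a Slater condition together with one of two hypotheses:

$$
\dim C<\infty,\qquad\text{or}\qquad\text{the active set is finite}. \tag{1.2}
$$

By [10, Example 3.2], the Slater condition alone is not enough. The applications to approximation in [10] use the first hypothesis. The second concerns an unknown solution and is hard to check in advance. Later treatments, such as [5, 11, 16], obtain finitely many multipliers by assuming that certain cones are weak\* closed.

It is therefore natural to ask how often the second hypothesis in (1.2) holds. For smooth problems in finitely many variables, questions of this type are answered by Sard's theorem and transversality [8, 18]. Those arguments bound the number of active constraints by the number of variables, which gives no information in infinite dimensions. Our main result (Theorem 4.4) is the following.

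> *Let $I\subseteq\mathbb R^n$ and $0<\beta<\alpha$. If $g(z)\in C^\alpha(I)$ for each $z\in Z$, then $N(b)<\infty$ for almost every $b\in C^\beta(I)$.*

Thus an arbitrarily small excess of smoothness in the index takes the place of finite dimensionality, and only measurability is required in the variable $z$. Some excess is necessary, even for linear problems (Example 4.1).

We also prove two quantitative results. For a suitable Gaussian perturbation of size $\sigma$ and smoothness $\kappa<\alpha$, and for $g(Z)$ bounded in $C^\alpha(I)$, Theorem 4.3 gives $N$ an exponential tail beyond $\sigma^{-n/(\alpha-\kappa)}$, up to logarithmic factors. This exponent is optimal. Theorem 4.1 applies to any compact metric index set and any Gaussian perturbation whose Cameron–Martin space contains $g(Z)$ and enough bump functions. It bounds $\mathbb E N$ by the Gaussian width of $g(Z)$ in that space, with optimal constant $1$.

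The proofs start from a simple observation: a solution $z$ of $(P_b)$ remains a solution when $b$ is lowered toward $g(z)$. After discretization, this makes the map $b\mapsto b+\lambda g(z)$ injective, and a refinement of this map stretches one coordinate for each nearly active region of $I$. Right-hand sides with many active constraints therefore occupy little volume.

The closest argument that we know is due to Jiang [7]. It bounds the number of atoms of a randomly reweighted maximum likelihood estimator through an injective change of variables whose Jacobian is exponential in that number. There the problem is convex, the random parameter is finite dimensional, and the Jacobian comes from the Hessian of the value function. For projections of Gaussian vectors onto convex sets, the study of the dimension of the optimal face goes back to Tsirel'son [19]; see also [14]. Abramson and Evans [1] showed that Brownian motion meets its Lipschitz minorant in a discrete set, which is a one-dimensional relative of our theorem. Treating the objective only as a ranking of the candidates is familiar from smoothed analysis [2]. Finally, we use the interpretation of the Wills functional as the integral of an envelope of densities, for which see [17].

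Section 2 contains preliminaries. Section 3 proves the volume inequality and reduces $(P_b)$ to finite systems, and section 4 proves the results described above. In section 5 we deduce the KKT conditions and the BCQ for convex problems. The exceptional set of right-hand sides there depends on the objective, and the BCQ is obtained at a solution, not at every feasible point. Section 6 treats restricted range approximation from infinite dimensional spaces.

## 2. Preliminaries and Gaussian perturbations

Distances in $\mathbb R^n$ are taken in the maximum norm. For $\alpha>0$, let $r$ be the largest integer smaller than $\alpha$. The norm $\|y\|_\alpha$ of $C^\alpha(\mathbb R^n)$ is the maximum of the sup-norms of the derivatives of order at most $r$ and the $(\alpha-r)$-Hölder constants of those of order $r$. For integer $\alpha$, this space contains the classical one. If $I\subseteq\mathbb R^n$ is compact, $C^\alpha(I)$ is the space of restrictions to $I$, with the quotient norm. Its closed balls are compact in $C(I)$. The Fréchet space $C^\infty(I)$ is also defined by restriction.

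**Definition 2.1** (cf. [4, 6]). A property holds for *almost every* element of a Banach or Fréchet space $E$ if it holds outside a universally measurable set $\mathcal N$ for which some tight Borel probability measure $\nu$ on $E$ satisfies $\nu(\mathcal N-b)=0$ for all $b\in E$.

In finite dimensions this is the notion of Lebesgue. In every case, $\mathcal N$ has empty interior.

**Proposition 2.2.** *Let $\nu$ be a Borel probability measure on $C(I)$. Then $N$ and the set $\Omega:=\{u:(P_u)\text{ has a solution}\}$ are $\nu$-measurable, and there is a $\nu$-measurable map $u\mapsto z(u)$ on $\Omega$ such that $z(u)$ solves $(P_u)$.*

*Proof.* The map $g:Z\to C(I)$ is Borel, because the evaluations generate the Borel sets of $C(I)$. The strict sublevel sets of the optimal value function are analytic. Hence this function is Borel on a Borel set of full $\nu$-measure, and over that set $\{(u,z):z\text{ solves }(P_u)\}$ is Borel. Moreover, the pairs in $C(I)^2$ that agree at $k$ or more points form an $F_\sigma$ set. The assertions follow from the measurability of analytic sets and the Jankov–von Neumann selection theorem [9, Theorem 18.1]. $\square$

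A *Gaussian series* is a series $\xi=\sum_i\gamma_ie_i$ that converges almost surely in $C(I)$, where $e_i\in C(I)$ and the $\gamma_i$ are independent standard normal variables. Every centered Gaussian measure on $C(I)$ is the law of such a series. For $c\in\ell^2$ put

$$
\Gamma c:=\sum_ic_ie_i,\qquad \langle\gamma,c\rangle:=\sum_i\gamma_ic_i .
$$

Then $\Gamma\ell^2\subseteq C(I)$ is the Cameron–Martin space of $\xi$, and the law of $\gamma+c$ has density $\exp(\langle\gamma,c\rangle-\|c\|^2/2)$ with respect to that of $\gamma$; see [3].

**Definition 2.3.** The series $\xi$ is *local* if, for each $t\in I$ and each neighborhood $V$ of $t$, some nonnegative $\psi\in\Gamma\ell^2$ is positive at $t$ and vanishes outside $V$.

The *Gaussian width* and the *Wills functional* of a nonempty set $K\subseteq\ell^2$ are

$$
w(K):=\sup_{K'}\mathbb E\max_{c\in K'}\langle\gamma,c\rangle,\qquad
W(K):=\sup_{K'}\mathbb E\max_{c\in K'}e^{\langle\gamma,c\rangle-\|c\|^2/2},
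$$

where $K'$ runs over the nonempty finite subsets of $K$. The width is translation invariant, a set of finite width is bounded, and $W$ is subadditive under unions. Vitale's inequality [20] states that

$$
W(K)\le e^{w(K)}. \tag{2.1}
$$

**Lemma 2.4.** *Let $\xi$ be local, let $b\in C(I)$, and let $J\subseteq I$ be finite and nonempty. Then $(b+\xi)|_J$ has a continuous positive density $\varrho$ on $\mathbb R^J$, and*

$$
\varrho_K(v):=\sup_{c\in K}\varrho\big(v-(\Gamma c)|_J\big)\qquad\text{satisfies}\qquad\int_{\mathbb R^J}\varrho_K\le W(K).
$$

*Proof.* Locality gives $(\Gamma\ell^2)|_J=\mathbb R^J$, so the Gaussian vector is nondegenerate. Replacing $\gamma$ by $\gamma+c$ translates it by $(\Gamma c)|_J$. Hence

$$
\frac{\varrho(v-(\Gamma c)|_J)}{\varrho(v)}=\mathbb E\Big[e^{\langle\gamma,c\rangle-\|c\|^2/2}\,\Big|\,(b+\xi)|_J=v\Big].
$$

A maximum of conditional expectations is at most the conditional expectation of the maximum, which proves the claim for finite $K$. Since $\varrho$ is continuous, the supremum defining $\varrho_K$ may be taken over a countable subset of $K$. Monotone convergence completes the proof. $\square$

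## 3. A dilation inequality and the reduction to finite systems

Fix a nonempty finite set $J\subseteq I$ and a nonempty finite sequence $Y$ of functions on $I$. Fix also a finite or infinite sequence $p_1,p_2,\dots$ of nonnegative functions on $I$ whose sum is finite at each point. Up to the end of the proof of Proposition 3.2, functions are restricted to $J$ and regarded as vectors in $\mathbb R^J$.

For $u\in\mathbb R^J$, let $y(u)$ be the first member of $Y$ that minimizes the violation

$$
v(y,u):=\max_{t\in J}\,(y(t)-u(t))^+ .
$$

We call $u$ *consistent* if $y(u)\le u$. In that case we fill the slack $u-y(u)$ with the functions $p_q$, as follows. For $s\in\mathbb R^J_+$, let $a(s)$ solve

$$
\text{minimize }\sum_q2^{-q}(1-a_q)^2\quad\text{subject to}\quad 0\le a_q\le1,\quad\sum_qa_qp_q\le s\ \text{ on } J. \tag{3.1}
$$

The feasible set is nonempty, convex, and compact in the product topology, so $a(s)$ exists and is unique. The optimal value is lower semicontinuous in $s$. Thus $a(\cdot)$ has a Borel graph and is a Borel map. Put

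$$
A(s):=\sum_qa_q(s)p_q,\qquad T(s):=\{t\in J:A(s)(t)=s(t)\}.
$$

Let $\hat N(u):=|T(u-y(u))|$ if $u$ is consistent, and $\hat N(u):=0$ otherwise.

**Lemma 3.1.** *Let $s\in\mathbb R_+^J$.*

(i) *If $p_q$ vanishes on $T(s)$, then $a_q(s)=1$.*

(ii) *The point $a(s)$ remains the solution of* (3.1) *when $J$ is replaced by $T(s)$. Consequently, if $\tilde s=A(s)$ on $T(s)$ and $\tilde s>A(s)$ on $J\setminus T(s)$, then $T(\tilde s)=T(s)$.*

*Proof.* The finitely many constraints outside $T(s)$ hold strictly. If (i) failed, we could increase $a_q(s)$ slightly. If the relaxed problem had a better point, we could move slightly toward it. Finally, $a(s)$ is feasible for $\tilde s$ and optimal under the constraints in $T(s)$ alone, so $a(\tilde s)=a(s)$. $\square$

**Proposition 3.2.** *Let $\theta,\lambda>0$. For $y\in Y$ and $T\subseteq J$, let $r_{y,T}\in\mathbb R^J_+$ vanish on $T$, and suppose that*

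$$
\theta A(s)+r_{y,T(s)}\le\lambda s\qquad\text{for all } y\in Y,\ s\in\mathbb R_+^J. \tag{3.2}
$$

*With $y=y(u)$ and $s=u-y$, define*

$$
h(u):=\begin{cases}\lambda y+\theta A(s)+r_{y,T(s)}&\text{if } u \text{ is consistent},\\ \lambda y&\text{otherwise}.\end{cases}
$$

*Let $\xi$ be local, and let $D\subseteq\mathbb R^J$ be a Borel set such that $h(D)\subseteq(\Gamma K)|_J$. Then, for every $b\in C(I)$, the random vector $u=(b+\xi)|_J$ satisfies*

$$
\mathbb E\big[(1+\theta)^{\hat N(u)}\mathbf 1_D(u)\big]\le W(K).
$$

*Proof.* Let $\Phi(u):=u+h(u)$. Partition $\mathbb R^J$ into finitely many Borel pieces, classifying inconsistent vectors by $y(u)$ and consistent ones by the pair $(y(u),T(u-y(u)))$.

We first show that $\Phi$ multiplies Lebesgue measure on each piece by $(1+\theta)^{\hat N}$. On an inconsistent piece it is a translation. On the piece $(y,T)$ we have

$$
\Phi(u)=(1+\lambda)y+s',\qquad s':=s+\theta A(s)+r_{y,T}.
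$$

On $T$ this gives $s'=(1+\theta)s$. By Lemma 3.1(ii), $s'-s$ is a Borel function of $s|_T$ alone. So $\Phi$ dilates the coordinates in $T$ and, when those are fixed, translates the others. The claim follows from Tonelli's theorem.

Next we show that different pieces have disjoint images. Let $u':=\Phi(u)/(1+\lambda)$, $y:=y(u)$, and $v_0:=v(y,u)$. Then

$$
v(y,u')=\frac{v_0}{1+\lambda},\qquad u'\le u+\frac{\lambda v_0}{1+\lambda}. \tag{3.3}
$$

For inconsistent $u$ this follows from $u'=(u+\lambda y)/(1+\lambda)$. For consistent $u$ we have $v_0=0$, and (3.2) gives $0\le s'\le(1+\lambda)s$, that is, $y\le u'\le u$. By (3.3), each $\tilde y\in Y$ satisfies

$$
v(\tilde y,u')\ge v(\tilde y,u)-\frac{\lambda v_0}{1+\lambda}\ge v(y,u'),
$$

and the last inequality is strict if $\tilde y$ precedes $y$. Hence $y(u')=y$, and $u'$ is consistent exactly when $u$ is. In the consistent case $\Phi(u)$ therefore determines $s'$. Since

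$$
\frac{s'}{1+\theta}=A(s)+\frac{s-A(s)+r_{y,T}}{1+\theta},
$$

Lemma 3.1(ii) gives $T=T(s'/(1+\theta))$. Thus $\Phi(u)$ determines the piece containing $u$.

For $u\in D$ we have $\varrho(u)\le\varrho_K(\Phi(u))$. The two preceding steps and Lemma 2.4 yield

$$
\int_D(1+\theta)^{\hat N}\varrho\le\int_{\mathbb R^J}(1+\theta)^{\hat N}\,\varrho_K\circ\Phi\le\int_{\mathbb R^J}\varrho_K\le W(K).\qquad\square
$$

Exact activity need not survive discretization, so we pass to the limit by counting nearly active regions. Call a finite family $\mathcal V$ of open subsets of $I$ *separated* if their closures are pairwise disjoint. Given $\mathcal V$, $\varepsilon>0$, $J$, and $Y$, define for $u\in C(I)$

$$
\tilde N(u):=\big|\{V\in\mathcal V:\ u-y(u|_J)<\varepsilon\text{ at some point of }V\cap J\}\big|
$$

if $u|_J$ is consistent, and $\tilde N(u):=0$ otherwise.

**Proposition 3.3.** *Let $\xi$ be a Gaussian series and $B\in\mathbb R$. Let $\omega$ be a nondecreasing real function on $\{0,1,\dots\}$, and set $\omega(\infty):=\lim_k\omega(k)$. Suppose that, for each separated family $\mathcal V$ and each $B'>B$, there is $\varepsilon>0$ such that*

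$$
\mathbb E\,\omega(\tilde N(b+\xi))\le B'
$$

*for all $b\in C(I)$, all finite $J\subseteq I$, and all finite sequences $Y$ in $g(Z)$. Then $\mathbb E\,\omega(N(b+\xi))\le B$ for all $b\in C(I)$.*

*Proof.* Subtracting a constant, we may assume that $\omega(0)=0$. Let $\nu$ be the law of $b+\xi$, and let $\Omega$ and $z(\cdot)$ be as in Proposition 2.2. By Lusin's theorem it suffices to prove that $\int_U\omega(N)\,d\nu\le B$ for each compact $U\subseteq\Omega$ on which

$$
F(u):=f(z(u))\qquad\text{and}\qquad G(u):=g(z(u))
$$

are continuous.

Choose increasing finite sets $J_m$ whose union is dense in $I$. Choose finite sets $U_m\subseteq U$ such that each $u\in U$ admits $v\in U_m$ with

$$
|F(v)-F(u)|\le1/m,\qquad\|G(v)-G(u)\|_\infty\le1/m .
$$

List $U_m$ in nondecreasing order of $F$, and let $Y_m$ be the corresponding list of values of $G$. For $u\in U$, let $v_m(u)$ be the first $v\in U_m$ such that $G(v)\le u+1/m$ on $J_m$. It exists, and $F(v_m(u))\le F(u)+1/m$.

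Let $\pi_m$ be the image of $\nu|_U$ under $u\mapsto(u,v_m(u))$. A subsequence converges weakly to a measure $\pi$ on $U\times U$ with first marginal $\nu|_U$. For $m\ge l$, the measure $\pi_m$ is carried by the closed set

$$
\{(u,v):\ G(v)\le u+1/l\text{ on }J_l,\ \ F(v)\le F(u)+1/l\},
$$

and hence so is $\pi$. Letting $l\to\infty$, we see that $z(v)$ solves $(P_u)$ for $\pi$-almost all $(u,v)$. Writing $S(u,v):=\{t:G(v)(t)=u(t)\}$, we thus have $N(u)\le|S(u,v)|$ almost everywhere.

Fix $\mathcal V$ and $B'>B$, and take $\varepsilon$ from the hypothesis. Let $n_l(u,v)$ be the number of $V\in\mathcal V$ such that $u-G(v)<\varepsilon-1/l$ somewhere on $V\cap J_l$. This function is lower semicontinuous. For $m\ge l$, the number $n_l(u,v_m(u))$ is at most $\tilde N(u+1/m)$, computed from $J_m$ and $Y_m$. The hypothesis, applied to $b+1/m$, and weak convergence give $\int\omega(n_l)\,d\pi\le B'$. Letting $l\to\infty$ and then $B'\downarrow B$, we obtain

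$$
\int\omega\big(|\{V\in\mathcal V:V\cap S\neq\emptyset\}|\big)\,d\pi\le B\qquad\text{for every separated }\mathcal V. \tag{3.4}
$$

Now fix $k\ge1$. Where $S\ne\emptyset$, select measurably points $t_1,\dots,t_k\in S$ that take $\min\{k,|S|\}$ distinct values. Let $\mu$ be the sum of their distributions under $\pi$. Given $\delta>0$, partition $I$ into finitely many Borel sets of diameter less than $\delta$. Shrink these to compact sets, losing $\mu$-measure less than $\delta$, and enlarge the compact sets to a separated family $\mathcal V$ whose members have diameter less than $2\delta$.

Outside a set whose $\pi$-measure tends to $0$ with $\delta$, the distinct points $t_i$ lie in distinct members of $\mathcal V$. Therefore (3.4) gives $\int\omega(\min\{k,|S|\})\,d\pi\le B$. It remains to let $k\to\infty$. $\square$

## 4. The number of active constraints

We begin with a general compact metric index set.

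**Theorem 4.1.** *Let $\xi$ be a local Gaussian series. Suppose that $g(Z)\subseteq\Gamma K$, where $K\subseteq\ell^2$ and $w:=w(K)<\infty$. Then, for every $b\in C(I)$ and $\theta>0$,*

$$
\mathbb E\,(1+\theta)^{N(b+\xi)}\le W(\theta K)\le e^{\theta w}. \tag{4.1}
$$

*In particular, $\mathbb E\,N(b+\xi)\le w$, and $\mathbb P(N(b+\xi)\ge k)\le e^{-w}(ew/k)^k$ for integers $k>w$.*

*Proof.* Let $\mathcal V=\{V_1,\dots,V_m\}$ be separated. By locality and compactness, there are nonnegative functions $\psi_q=\Gamma d_q$ ($1\le q\le m$) with disjoint supports such that $\psi_q\ge1$ on $V_q$. Apply Proposition 3.2 with

$$
p_q=\varepsilon\psi_q,\qquad\lambda=\theta,\qquad r_{y,T}=0 .
$$

Condition (3.2) holds because $A(s)\le s$.

If $s<\varepsilon$ at a point of $V_q\cap J$, then $a_q(s)<1$, so $T(s)$ meets the support of $\psi_q$ by Lemma 3.1(i). Hence $\tilde N\le\hat N$. With $K_0:=\{\sum_qa_qd_q:0\le a_q\le1\}$ and $D=\mathbb R^J$, we obtain

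$$
\mathbb E\,(1+\theta)^{\tilde N(b+\xi)}\le W(\theta K+\varepsilon\theta K_0)
$$

for all $b$, $J$, and $Y$.

Let $H$ be the supremum of $\exp(\langle\gamma,c\rangle-\|c\|^2/2)$ over a countable dense subset of $\theta K$. Then $\mathbb EH=W(\theta K)$. Also $\mathbb EH^2<\infty$, because $K$ is bounded and $W(2\theta K)<\infty$. Expanding the exponent gives $W(\theta K+\varepsilon\theta K_0)\le\mathbb E[He^{\varepsilon H_0}]$, where

$$
H_0:=\theta\sum_q\Big(|\langle\gamma,d_q\rangle|+\theta\|d_q\|\sup_{c\in K}\|c\|\Big).
$$

By dominated convergence, this upper bound tends to $W(\theta K)$ as $\varepsilon\downarrow0$. Proposition 3.3 and (2.1) now yield (4.1). The last two assertions follow by letting $\theta\downarrow0$ and by optimizing Markov's inequality in $\theta$. $\square$

*Remark* 4.1. The right-hand side of (4.1) is the generating function of a Poisson variable with mean $w$. If $K$ is a bounded subset of a $d$-dimensional subspace, then $W(\theta K)=O(\theta^d)$ as $\theta\to\infty$, so (4.1) recovers the familiar bound $N\le d$ almost surely.

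The constant in $\mathbb EN\le w$ cannot be improved. Take a single constraint with $Z=K=[-r,r]$, $g(z)=z$, $f(z)=-z$, $b=0$, and $\xi=\gamma_1$. Then $\mathbb EN=\mathbb P(|\gamma_1|\le r)$, which is asymptotic to $w=r\sqrt{2/\pi}$ as $r\downarrow0$.

We shall twice use the following observation. Suppose that $Z$ is the union of countably many Borel sets $Z_l$, and let $N_l$ be the function (1.1) for the problem restricted to $Z_l$. If $Z_l$ contains a solution of $(P_b)$, then every solution of the restricted problem solves $(P_b)$. Hence

$$
N_l(b)<\infty\ \text{ for all } l\quad\Longrightarrow\quad N(b)<\infty. \tag{4.2}
$$

**Corollary 4.2.** *Let $I\subseteq\mathbb R^n$ be compact. Suppose that all the functions $g(z)$ are restrictions of members of a countable union of bounded subsets of $C^\infty(\mathbb R^n)$. Then $N(b)<\infty$ for almost every $b\in C^\infty(I)$.*

*Proof.* Multiply by a cutoff function and expand in the real trigonometric system $(e_i)_{i\ge1}$ of a large cube, ordered by frequency. On the $l$th bounded set the coefficients are dominated by a rapidly decreasing sequence $(a^l_i)$. There is a positive rapidly decreasing sequence $(\sigma_i)$ such that $i^2a_i^l=O(\sigma_i)$ for each $l$.

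Let $\xi$ be $\sum_i\sigma_i\gamma_ie_i$ plus an independent Gaussian series of smooth bumps. Choose the bumps so that $\xi$ is local, and scale them so that their series converges almost surely in $C^\infty$. The sets $K_l:=\{c:|c_i|\le a_i^l/\sigma_i\}$, with zero bump coordinates, are compact and have finite width. Apply Theorem 4.1 to $Z_l:=g^{-1}(\Gamma K_l)$ and use (4.2). $\square$

Theorem 4.1 uses the width of the whole set $g(Z)$, which is too large when the excess of smoothness is small. We now use the corrections $r_{y,T}$ to discard, at each scale, the part of $y$ that lies away from $T$.

Let $I\subseteq\mathbb R^n$ be compact and let $0<\kappa<\alpha$. We need the following consequence of the theory of compactly supported wavelets [15, Chapters 3 and 6]. There are compactly supported functions $\varphi_1,\dots,\varphi_m\in C^{\alpha+1}(\mathbb R^n)$ such that every $y\in C^\alpha(\mathbb R^n)$ has a uniformly convergent expansion

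$$
y(t)=\sum_{j\ge0}\sum_{k\in\mathbb Z^n}\sum_{i=1}^m y_{j,k,i}\,\varphi_i(2^jt-k),\qquad|y_{j,k,i}|\lesssim2^{-j\alpha}\|y\|_\alpha. \tag{4.3}
$$

Let $\varphi_0$ be a $C^\infty$ function that is positive on $(-1,1)^n$, vanishes elsewhere, and satisfies $\sum_k\varphi_0(\cdot-k)=1$. Fix $R\ge1$ such that all the $\varphi_i$ are supported in $[-R,R]^n$. Constants implied by $\lesssim$ depend only on $I$, $\alpha$, $\kappa$, and these functions.

A pair $q=(j,k)$ has *level* $j$ and *center* $t_q:=2^{-j}k$. Write $\varphi_{q,i}:=\varphi_i(2^j\cdot-k)$ and $\psi_q:=\varphi_{q,0}$. Let $Q_j$ consist of the pairs of level $j$ with $\operatorname{dist}(t_q,I)\le R2^{-j}$. Then $|Q_j|\lesssim2^{jn}$ and $\sum_{q\in Q_j}\psi_q=1$ on $I$. Define

$$
\xi_\kappa:=\gamma_*+\sum_{j\ge0}2^{-j\kappa}\sum_{q\in Q_j}\sum_{i=0}^m\gamma_{q,i}\,\varphi_{q,i}. \tag{4.4}
$$

The maximum of the $|\gamma_{q,i}|$ at level $j$ is $O(\sqrt{j+1})$, both in mean and almost surely. Since the supports at each level have bounded overlap, (4.4) converges almost surely in $C^\beta(I)$ for each $0<\beta<\kappa$, and its law there is tight. The functions $\psi_q$ show that $\xi_\kappa$ is local.

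**Theorem 4.3.** *Let $I\subseteq\mathbb R^n$ be compact, $0<\kappa<\alpha$, and $L,\sigma>0$. Suppose that $\|g(z)\|_\alpha\le L$ for all $z\in Z$. Put $\tau:=\alpha-\kappa$ and $\Lambda:=\max\{2,L/\sigma\}$. Then there is a number*

$$
k_0\lesssim\Lambda^{n/\tau}(\log\Lambda)^{1+n/(2\tau)}
$$

*such that, for every $b\in C(I)$ and every integer $k\ge k_0$,*

$$
\mathbb P\big(N(b+\sigma\xi_\kappa)\ge k\big)\le3e^{-k/2}.
$$

*Proof.* Let $J\subseteq I$ be finite and let $Y$ be a finite sequence in $g(Z)$. Extend each $y\in Y$ to $\mathbb R^n$ with norm at most $2L$, and expand it by (4.3). There is a positive $M\lesssim L$, independent of $J$ and $Y$, such that at every level $j$

$$
|y_{q,i}|\le M2^{-j\alpha},\qquad\sum_{q\in Q_j}\sum_{i=1}^m|y_{q,i}\varphi_{q,i}|\le M2^{-j\alpha}. \tag{4.5}
$$

We apply Proposition 3.2 to the series $\sigma\xi_\kappa$, with

$$
\theta=1,\qquad\lambda=2,\qquad p_q:=4M2^{-j\alpha}\psi_q\quad(q\in Q_j,\ j\ge0),
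$$

where the pairs $q$ are enumerated in any order.

*Step* 1: *the corrections.* Let $T\subseteq J$. Call $q\in Q_j$ *near* $T$ if $\operatorname{dist}(t_q,T)\le(R+2)2^{-j}$. On $I$ write $y=y'+y''$, where $y'$ collects the terms of (4.3) whose pairs are near $T$. Put

$$
B_T:=\sum_{j\ge0}M2^{-j\alpha}\sum_{q\in Q_j,\ \psi_q|_T=0}\psi_q .
$$

Suppose that a term of $y''$ of level $j$ is nonzero at $t\in I$. Then $\operatorname{dist}(t,T)>2\cdot2^{-j}$, so every $\psi_q$ of level $j$ that is positive at $t$ vanishes on $T$. The level $j$ part of $B_T(t)$ therefore equals $M2^{-j\alpha}$. By (4.5), $|y''|\le B_T$ on $I$. Since $B_T=0$ on $T$, the function

$$
r_{y,T}:=2(B_T-y'')
$$

vanishes on $T$ and satisfies $0\le r_{y,T}\le4B_T$. Lemma 3.1(i) gives $4B_{T(s)}\le A(s)\le s$ on $J$. Thus (3.2) holds.

*Step* 2: *the shift is sparse.* Let $u$ be consistent with $\hat N(u)=k\ge1$, and let $y=y(u)$, $s=u-y$, and $T=T(s)$. Then $h(u)=2y'+2B_T+A(s)$. Using Lemma 3.1(i) and $\sum_{q\in Q_j}\psi_q=1$, we obtain

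$$
h(u)=2y'+6M\sum_{j\ge0}2^{-j\alpha}-\sum_{j\ge0}M2^{-j\alpha}\sum_{q\in Q_j,\ \psi_q|_T\ne0}\big(6-4a_q(s)\big)\psi_q .
$$

Apart from the constant, only pairs near $T$ occur, and there are $\lesssim k$ of them at each level. Let $\Gamma$ be the operator associated with $\sigma\xi_\kappa$. It follows that $h(u)\in(\Gamma K_k)|_J$, where, for a suitable constant $1\le M_1\lesssim1$, the set $K_k$ consists of the vectors $c$ such that

- $|c_*|\le M_1\Lambda$, and $|c_{q,i}|\le M_1\Lambda2^{-j\tau}$ for $q\in Q_j$;
- at most $M_1k$ coordinates of each level are nonzero.

*Step* 3: *the Wills functional.* The projection of $K_k$ onto the levels $j>j_0$ has width at most

$$
\sum_{j>j_0}M_1^2k\Lambda2^{-j\tau}\,\mathbb E\max_{q\in Q_j,\,i}|\gamma_{q,i}|\ \lesssim\ k\Lambda2^{-j_0\tau}\sqrt{j_0+1}.
$$

We can make this at most $k/12$ by choosing $j_0$, independently of $k$, with $2^{j_0}\lesssim(\Lambda\sqrt{\log\Lambda})^{1/\tau}$.

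The remaining $d\lesssim2^{j_0n}$ coordinates lie in a cube that is covered by at most $(2M_1\Lambda+1)^d$ unit cubes, each of width at most $d$. Subadditivity of $W$ and (2.1) give

$$
W(K_k)\le(2M_1\Lambda+1)^de^{d+k/12}.
$$

Set $k_0:=12d\,(1+\log(2M_1\Lambda+1))$, which has the asserted size. For $k\ge k_0$ we have $W(K_k)\le e^{k/6}$. Proposition 3.2, with $D=\{\hat N=k\}$, yields

$$
\mathbb P(\hat N=k)\le2^{-k}e^{k/6}\le e^{-k/2}.
$$

Summing, we get $\mathbb P(\hat N\ge k)\le3e^{-k/2}$ for $k\ge k_0$, uniformly in $b$, $J$, and $Y$.

*Step* 4: *passage to $(P_b)$.* Given a separated family $\mathcal V$, choose $j$ such that its members are more than $4\cdot2^{-j}$ apart, and let $\varepsilon:=4M2^{-j\alpha}$. Then $\sum_{q\in Q_j}p_q=\varepsilon$ on $I$. If $t\in J$ and $s(t)<\varepsilon$, some $q\in Q_j$ must therefore have $\psi_q(t)>0$ and $a_q(s)<1$. By Lemma 3.1(i), $T(s)$ contains a point within distance $2\cdot2^{-j}$ of $t$. Different members of $\mathcal V$ give different points, so $\tilde N\le\hat N$. Apply Proposition 3.3 with $\omega$ the indicator function of $[k,\infty)$. $\square$

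We can now prove the main result.

**Theorem 4.4.** *Let $I\subseteq\mathbb R^n$ be compact and let $0<\beta<\alpha$. Let $f$ and $g_t$ $(t\in I)$ be real Borel functions on a Borel subset $Z$ of a Polish space, and suppose that $g(z)\in C^\alpha(I)$ for each $z\in Z$. Then almost every $b\in C^\beta(I)$ has the following property: if $(P_b)$ has a solution, it has one at which only finitely many constraints are active.*

*Proof.* Choose $\kappa\in(\beta,\alpha)$. The sets $Z_l:=\{z:\|g(z)\|_\alpha\le l\}$ are Borel and cover $Z$. By Theorem 4.3 and (4.2), $N(b+\xi_\kappa)<\infty$ almost surely for each $b\in C(I)$. The set $\{N=\infty\}$ is universally measurable by Proposition 2.2. Hence the law of $\xi_\kappa$ meets the requirement of Definition 2.1. $\square$

*Remark* 4.2. Example 4.1 shows that the condition $\beta<\alpha$ is necessary in Theorem 4.4. Example 4.2 shows that the exponent $n/\tau$ in Theorem 4.3 is optimal. In both examples $I=[0,1]^n$, the set $Z$ is compact and convex, and $f$ and $g$ are linear.

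*Example* 4.1. Let $Z$ be the unit ball of $C^\alpha(I)$, with the topology of $C(I)$. Let $g(z)=z$ and $f(z)=-\int_Iz$. If $\|b\|_\alpha<1$, the only solution of $(P_b)$ is $z=b$, and every constraint is active there. For $\beta\ge\alpha$, these functions $b$ include a neighborhood of $0$ in $C^\beta(I)$.

*Example* 4.2. Let $\delta=2^{-j}$ with $j\ge1$, and divide $I$ into $\delta^{-n}$ cubes of side $\delta$ with centers $x_i$. Let $\chi_i:=c_0\delta^\alpha\varphi_0(2(\cdot-x_i)/\delta)$. Here $c_0>0$ is independent of $\delta$ and so small that $\|\sum_iz_i\chi_i\|_\alpha\le1/2$ whenever $0\le z_i\le1$. Define the constant $\eta>0$ by $\int\chi_i=6\eta\delta^{\alpha+n}$. On the set of pairs $(y,(z_i))$ with $\|y\|_\alpha\le1/2$ and $0\le z_i\le1$, put

$$
g=y+\sum_iz_i\chi_i,\qquad f=-\int_Iy-\eta\delta^{\alpha+n}\sum_iz_i .
$$

Thus $L=1$. Split $u:=\sigma\xi_\kappa$ as $u_1+u_2$, where $u_2$ consists of the levels above $j$. With probability at least $1/2$,

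$$
\|u_1\|_\alpha+\delta^{-\alpha}\|u_2\|_\infty\lesssim\sigma2^{j\tau}\sqrt j .
$$

For small $\sigma$, take the largest $j$ for which $\sigma2^{j\tau}\sqrt j$ is below a sufficiently small constant. On the above event, the point $(u_1-\|u_2\|_\infty,0)$ is then feasible and $\|u_2\|_\infty\le\eta\delta^\alpha$. Solutions exist by compactness, and comparison with this point shows that each of them satisfies $\int(u-y)\le3\eta\delta^\alpha$.

Since $u-y\ge\sum_iz_i\chi_i$, it follows that $\sum_iz_i\le\delta^{-n}/2$. So at least half of the $z_i$ are smaller than $1$. Each corresponding closed cube contains an active index, for otherwise $z_i$ could be increased. Hence, with probability at least $1/2$,

$$
N(\sigma\xi_\kappa)\ge2^{-n-1}\delta^{-n}\gtrsim\big(\sigma\sqrt{\log(1/\sigma)}\big)^{-n/\tau}.
$$

## 5. The BCQ and optimality conditions for convex problems

Let $X$ be a real Banach space, not necessarily separable, and let $C\subseteq X$ be nonempty, closed, and convex. Let $f$ and $g_t$ ($t\in I$) be continuous convex functions on $X$. We consider $(P_b)$ with $Z=C$ and denote its feasible set by $S_b$. Normal cones are denoted by $N_C(x)$ and $N_{S_b}(x)$. The BCQ relative to $C$ at $x\in S_b$ (cf. [10, Definition 2.3]) is the equality

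$$
N_{S_b}(x)=N_C(x)+\operatorname{cone}\bigcup_{t\in I_b(x)}\partial g_t(x), \tag{5.1}
$$

where the cone consists of finite nonnegative combinations and $\operatorname{cone}\emptyset=\{0\}$.

**Theorem 5.1.** *Let $I\subseteq\mathbb R^n$ be compact and $0<\beta<\alpha$. Suppose that $g(x)\in C^\alpha(I)$ for each $x\in X$. Then, for almost every $b\in C^\beta(I)$, the following assertions hold whenever $(P_b)$ has a solution.*

(i) *There is $\bar x\in C$ such that $g_t(\bar x)<b(t)$ for all $t\in I$.*

(ii) *There are a finite set $I_0\subseteq I$ and numbers $\lambda_t>0$ $(t\in I_0)$ such that a point $x\in S_b$ solves $(P_b)$ if and only if*

$$
I_0\subseteq I_b(x)\qquad\text{and}\qquad0\in\partial f(x)+N_C(x)+\sum_{t\in I_0}\lambda_t\partial g_t(x). \tag{5.2}
$$

*Deleting all constraints outside $I_0$ does not change the optimal value.*

(iii) *If $X$ is separable, the BCQ relative to $C$ holds at some solution of $(P_b)$.*

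*Proof.* Fix $\kappa\in(\beta,\alpha)$. Each exceptional set below is null for all translates of the law of $\xi_\kappa$, and hence so is their union.

(i) The function $m(b):=\inf_{x\in C}\max_t(g_t(x)-b(t))$ is either identically $-\infty$ or finite and continuous on $C(I)$. It satisfies $m(b+c)=m(b)-c$ for constants $c$. Because of the independent term $\gamma_*$ in (4.4), $m(b+\xi_\kappa)\neq0$ almost surely for every $b$. Outside the set $\{m=0\}$, feasibility implies $m(b)<0$.

(ii) Let $v$ be the optimal value. By (i) and the Lagrange multiplier theorem under the Slater condition [13, section 8.3], there is a finite measure $\mu\ge0$ on $I$ such that

$$
f(x)+\int_I(g(x)-b)\,d\mu\ge v\qquad\text{for all }x\in C. \tag{5.3}
$$

Let $Z'$ be the union, over $l=1,2,\dots$, of the closures in $\mathbb R\times C(I)$ of the sets

$$
\{(f(x),g(x)):x\in C,\ \|g(x)\|_\alpha\le l\}.
$$

This is a Borel set independent of $b$, and its second coordinates lie in $C^\alpha(I)$. Consider the problem of minimizing $\rho$ over the pairs $(\rho,y)\in Z'$ with $y\le b$. By continuity, (5.3) gives $\rho+\int(y-b)\,d\mu\ge v$ on $Z'$. So this problem also has value $v$, and the value is attained.

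By Theorem 4.4, outside an exceptional set of $b$, it has a solution $(v,y)$ for which $b-y$ has finitely many zeros. Since $b-y\ge0$ and $\int(b-y)\,d\mu\le0$, we have $\mu=\sum_{t\in I_0}\lambda_t\delta_t$ with $I_0$ finite and $\lambda_t>0$.

By (5.3), a point $x\in S_b$ is optimal if and only if $I_0\subseteq I_b(x)$ and $x$ minimizes $f+\sum_{t\in I_0}\lambda_tg_t$ on $C$. The subdifferential sum rule turns this into (5.2). The assertion about the optimal value also follows from (5.3).

(iii) Theorem 4.4 now applies to $Z=C$ itself and gives a solution $x$ with $I_b(x)$ finite. Let $x^*\in N_{S_b}(x)$. Then $x$ minimizes $-x^*$ on $S_b$. By (i), this problem has a multiplier measure, which is necessarily carried by $I_b(x)$. The sum rule places $x^*$ in the right-hand side of (5.1). The reverse inclusion always holds. $\square$

## 6. Restricted range approximation from infinite dimensional spaces

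Let $A\subseteq\mathbb R^n$ be compact, let $(\Sigma,\mu)$ be a measure space, and let $1<p<\infty$. Let $X$ be a Banach space of real functions on $\Sigma\cup A$ such that the restriction maps $X\to L^p(\Sigma,\mu)$ and $X\to C^\alpha(A)$ are bounded. For example, $X$ may consist of the harmonic $L^p$ functions on a bounded domain $\Sigma\supseteq A$, in which case every $\alpha$ is admissible. Given $z\in L^p(\Sigma,\mu)$ and functions $l,u$ on $A$, we consider the problem

$$
\text{minimize }\int_\Sigma|z-x|^p\,d\mu\quad\text{subject to}\quad x\in X,\quad l\le x\le u\ \text{ on }A. \tag{6.1}
$$

For finite dimensional $X$, under conditions of Slater type, [10, Theorem 5.4] characterizes the solutions by means of finitely many contact points. For almost all restraining functions, such a characterization persists in infinite dimensions.

**Theorem 6.1.** *Let $X$ be as above, $0<\beta<\alpha$, and $z\in L^p(\Sigma,\mu)$. For almost every $(l,u)\in C^\beta(A)^2$, a feasible point $x_0$ solves* (6.1) *if and only if there are finitely many points $t_1,\dots,t_k\in A$ $(k\ge0)$ and nonzero real numbers $\lambda_1,\dots,\lambda_k$ such that*

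(a) *$x_0(t_i)=u(t_i)$ if $\lambda_i>0$, and $x_0(t_i)=l(t_i)$ if $\lambda_i<0$;*

(b) *for every $h\in X$,*

$$
\int_\Sigma|z-x_0|^{p-1}\operatorname{sgn}(z-x_0)\,h\,d\mu=\sum_{i=1}^k\lambda_ih(t_i).
$$

*Proof.* Let $I$ be the union of $A$ and a disjoint translate of $A$. A cutoff function identifies $C^\beta(I)$ with $C^\beta(A)^2$, and likewise for $\alpha$. Put $g(x)=(x|_A,-x|_A)$, $b=(u,-l)$, $C=X$, and $f(x)=p^{-1}\int|z-x|^p\,d\mu$. The derivative of $f$ at $x_0$ in the direction $h$ is the negative of the left-hand side of (b). Thus Theorem 5.1(ii) gives the necessity of (a) and (b). Conversely, if they hold, then every feasible $x$ satisfies

$$
f(x)-f(x_0)\ge-\sum_{i=1}^k\lambda_i\big(x(t_i)-x_0(t_i)\big)\ge0.\qquad\square
$$
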